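# Randomized Curvature-aided Incremental Aggregated Gradient Method: Global Convergence with Large Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature-aided incremental aggregated gradient (CIAG) method of Wai, Shi, Nedić and Scaglione minimizes a $\mu$-strongly convex, $L$-smooth sum of $m$ convex functions. Its known guarantees need a step size that falls below the full gradient step by a factor growing with $m$, with the Hessian Lipschitz constant and with the initial error. We show that uniform random selection of the components avoids this loss. If the components are $\ell$-smooth, CIAG converges linearly from every initial point for every step size $\gamma\le 1/(24m\ell)$. This is of order $1/L$ whenever $m\ell=O(L)$. If $m$ is large relative to the conditioning, every $\gamma\le 2/(\mu+L)$ is allowed. In both cases the asymptotic rate per incremental step is almost surely at least as fast as the full gradient rate $(1-\gamma\mu)^2$. Examples show that the step size $1/(m\ell)$ and our global rate are of optimal order, and that the result fails for cyclic selection.

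## 1 Introduction

We study the finite sum problem
$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\sum_{i=1}^m f_i(\theta),\tag{1}$$
where $m\ge2$ and the components $f_i$ are convex and of class $C^2$. In empirical risk minimization, $m$ is the number of samples. A step of the full gradient (FG) method is then expensive, and one prefers methods that access a single component per iteration.

The IAG, SAG and SAGA methods store one gradient per component. They converge linearly on strongly convex problems [7–10], but their guaranteed factor per iteration is no better than $1-O(1/m)$. Wai et al. [1] introduced CIAG, which corrects each stored gradient with a stored Hessian. Their main theorem says that, for delays at most $K$ (where $K\ge m$), one CIAG step is asymptotically as good as one FG step of the same size. However, it needs
$$\gamma=O\left(\frac1{KL}\sqrt{\frac{\mu}{L_H\|\theta^0-\theta^\star\|}}\right),\tag{2}$$
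where $L_H$ is the Hessian Lipschitz constant and $\theta^\star$ is the minimizer. A step of order $1/L$ is therefore covered only within distance $O(\mu/(m^2L_H))$ of $\theta^\star$. The authors observed that $2/(\mu+L)$ usually works in practice. They left open both a globally convergent way of reaching this step and the analysis of random selection.

Later analyses have similar restrictions. The journal version [2] retains (2). The step size for SUCAG [3], an unbiased randomized variant, also depends on $L_H$ and on the initial error. Incremental and stochastic Newton methods minimize the same stored model, and their unit-step guarantees in [5, 6] are local. The closest result on large steps concerns SVRG2 [4]. For generalized linear models it allows a step of order $1/L$ near the solution, and a step governed by component smoothness away from it. Unlike CIAG, it is unbiased and recomputes the full gradient and Hessian in every epoch.

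This paper analyzes the unmodified CIAG update under random selection. The admissible step size depends on neither $L_H$ nor the initial point, and no warm start, restart or line search is used. Table 1 compares the guarantees.

| Method | Selection | Step size from an arbitrary start | Guaranteed factor per iteration |
|---|---|---|---|
| FG | all components | $2/(\mu+L)$ | $(1-\gamma\mu)^2$ |
| SAG [7] | random | $1/(16m\ell)$ | $1-\min\{\gamma\mu,\frac1{8m}\}$ |
| CIAG [1, 2] | delays $\le K$ | as in (2) | $1-\frac{2\gamma\mu L}{\mu+L}$ |
| SUCAG [3] | random | shrinks with $L_H$ and the initial error | $1-\frac{2\gamma\mu L}{\mu+L}$ |
| **CIAG, any $m$ (this paper)** | random | $1/(24m\ell)$ | $(1-\gamma\mu)^2$ |
| **CIAG, large $m$ (this paper)** | random | $2/(\mu+L)$ | $(1-\gamma\mu)^2$ |

**Table 1.** Step sizes refer to the sum (1), not to the average. The last four factors are asymptotic.

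### 1.1 Notations and Preliminaries

Norms are Euclidean or spectral, $\|x\|_B^2=x^\top Bx$, and $[m]=\{1,\dots,m\}$. A function is $c$-smooth if its gradient is $c$-Lipschitz. Every nonnegative $c$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)\|^2\le2c\,\phi(x),\qquad \phi(y)\le2\phi(x)+c\|y-x\|^2.\tag{3}$$
We write $\mathbb E_k$ for expectation given the draws made before iteration $k$.

We use the matrix Azuma inequality [13, Theorem 7.1] in the following form. If $X_j$ are symmetric $d\times d$ martingale differences with $\|X_j\|\le c_j$ for constants $c_j$, then
$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge t\Big)\le2d\exp\Big(-t^2\big/\big(8\sum_jc_j^2\big)\Big).$$

## 2 The Randomized CIAG Method

For each $i$, the method stores the point $\theta_i$ at which $f_i$ was last accessed. We call $\theta_i$ the *anchor* of $f_i$. With $H_i=\nabla^2f_i(\theta_i)$, the stored models are
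$$q_i(x)=f_i(\theta_i)+\langle\nabla f_i(\theta_i),x-\theta_i\rangle+\tfrac12\|x-\theta_i\|_{H_i}^2.\tag{4}$$
Put $q=\sum_iq_i$ and $H=\sum_iH_i$.

**Algorithm 1.** Set every anchor to $\theta^0$ and form $\nabla q$ in one pass. For $k=0,1,\dots$:

1. Draw $i_k$ uniformly from $[m]$, independently of the past.
2. Set $\theta_{i_k}\leftarrow\theta^k$. Denote the refreshed model by $q^+$ and its Hessian by $H^+$.
3. Update
$$\theta^{k+1}=\theta^k-\gamma g^k,\qquad g^k=\nabla q^+(\theta^k).\tag{5}$$

This is the update of [1]. The affine map $\nabla q$ is maintained by exchanging one summand. An iteration therefore costs $O(d^2)$ operations besides the derivatives of $f_{i_k}$, and the storage is $O(md+d^2)$. The estimator $g^k$ is biased.

## 3 Convergence Analysis

The first three assumptions are those of [1].

**Assumption 1.** Each $\nabla^2f_i$ is $L_{H,i}$-Lipschitz. We put $L_H=\sum_iL_{H,i}$ and choose the constants so that $L_H>0$.

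**Assumption 2.** $F$ is $L$-smooth.

**Assumption 3.** $F$ is $\mu$-strongly convex, with $\mu>0$.

Let $\ell$ be a common smoothness constant of the $f_i$. One exists, since $0\preceq\nabla^2f_i\preceq\nabla^2F$. Define
$$\Lambda=\sup_{z_1,\dots,z_m}\Big\|\sum_i\nabla^2f_i(z_i)\Big\|.$$
After replacing $L$ by $\min\{L,\Lambda\}$, we have $\mu\le L\le\Lambda\le m\ell$. Put
$$Q=L/\mu,\qquad \bar Q=m\ell/\mu,\qquad V(k)=\|\theta^k-\theta^\star\|^2,\qquad\Delta=F(\theta^0)-F(\theta^\star).$$
The next assumption is used in only one case of the theorem.

**Assumption 4.** $\mu I\preceq\sum_i\nabla^2f_i(z_i)\preceq LI$ for all $z_1,\dots,z_m$.

For example, take the logistic losses $f_i(\theta)=c\log(1+e^{-y_i\langle x_i,\theta\rangle})+\frac12\|\theta\|^2$ with $y_i=\pm1$, as in [1]. All four assumptions hold with $\mu=m$ and $L=m+\frac c4\|\sum_ix_ix_i^\top\|$. One can take $\bar Q=1+\frac c4\max_i\|x_i\|^2$, which does not grow with $m$ when $c$ is fixed and the features are bounded.

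**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\gamma\le2/(\mu+L)$, and suppose $\rho:=1-\gamma\mu>0$. Consider the conditions*

- **(A)** $\gamma\le1/(24m\ell)$;
- **(B)** *Assumption 4 holds and* $m\ge10^4Q\bar Q$;
- **(C)** $m\ge10^5\bar Q^2\log(md)$.

*For every initial point $\theta^0$, Algorithm 1 has the following properties.*

*(i) Under (A) or (B), for all $k\ge0$,*
$$\mathbb E\big[F(\theta^k)-F(\theta^\star)\big]\le m\Big(1-\frac1T\Big)^k\Delta,\qquad T=\frac2{\gamma\mu}+c_0\frac{m\Lambda}\mu,\tag{6}$$
*where $c_0=96$ under (A) and $c_0=2600$ under (B). This part does not need Assumption 1.*

*(ii) Under (A), (B) or (C), almost surely $V(k)=O(\rho^{2k})$. More precisely, almost surely either $V(k)^{1/k}\to0$, or the following limit exists and satisfies*
$$\lim_{k\to\infty}\frac{V(k+1)}{V(k)}\le(1-\gamma\mu)^2.\tag{7}$$

*(iii) Let $\bar r=\mu/(6L_H)$ and $0<\epsilon<\bar r$. Let $k_\epsilon$ be the first iteration from which $\|\theta^k-\theta^\star\|\le\epsilon$ holds forever. Under (A) or (B),*
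$$\mathbb E\,k_\epsilon\le\frac{\log(\bar r/\epsilon)}{\log(1/\rho)}+O\left(T\log\Big(m+\frac{mL_H^2\Delta}{\mu^3}\Big)+\Big(m\log m+\frac1{\gamma\mu}\Big)J\right),\tag{8}$$
*where $J=\lceil\log_2\log_2(2\bar r/\epsilon)\rceil$ and the implied constant is absolute.*

Condition (A) imposes no relation between $m$ and the conditioning. Conditions (B) and (C) allow every step up to $2/(\mu+L)$. The complete proof is in Section 6.

### 3.1 Proof Sketch of Theorem 1

The analysis in [1] bounds the gradient error by a Taylor remainder, which is small only when the iterates move little between visits. We instead control this error by an energy balance that holds at any distance from $\theta^\star$.

Normalize $F(\theta^\star)=0$. Unmarked symbols refer to the start of iteration $k$, a superscript $+$ refers to the start of iteration $k+1$, and $g=g^k$. Write $q_i=f_i-\phi_i+h_i$, where
$$\phi_i(x)=f_i(x)-f_i(\theta_i)-\langle\nabla f_i(\theta_i),x-\theta_i\rangle\ge0,\qquad h_i(x)=\tfrac12\|x-\theta_i\|_{H_i}^2\ge0.$$
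The model error is measured by
$$D=\sum_i\phi_i(\theta),\qquad S=\sum_ih_i(\theta),\qquad R=D+S.$$
The model gradient and its errors are
$$v=\nabla q(\theta),\qquad r_i=\nabla f_i(\theta)-\nabla q_i(\theta),\qquad e=\sum_ir_i=\nabla F(\theta)-v.$$
Thus $g=v+r_{i_k}$ and $v^+=(I-\gamma H^+)g$. Finally, put
$$P=q(\theta)=F(\theta)-D+S,\qquad\Psi=F(\theta)+\tfrac{\gamma(m-1)}2\|v\|^2,$$
$$G=\mathbb E_k\|g\|^2,\qquad G_H=\mathbb E_k\|g\|^2_{H^+}.$$

**Lemma 1.** *For any $\lambda\ge\max\{L,\|H\|\}$,*
$$\sum_i\|r_i\|^2\le4\ell R,\qquad\|e\|^2\le4\lambda R,\tag{9}$$
$$F(\theta)\le\frac{G+4\lambda R}\mu,\qquad\|v\|^2\le2G+\frac{8\lambda R}{m^2}.\tag{10}$$
*Moreover, $\nu:=\frac{\gamma(m+1)}{2m}\sum_i\|r_i\|^2-\frac\gamma m\|e\|^2$ is at most $3\gamma\ell R$, and*
$$\mathbb E_k\Psi^+\le\Psi-\gamma\Big(1-\frac{\gamma L}2\Big)G-\frac{\gamma(m-1)}2\big(G-\mathbb E_k\|v^+\|^2\big)+\nu,\tag{11}$$
$$\mathbb E_kP^+=P+\frac{D-S}m-\gamma G+\frac{\gamma^2}2G_H,\tag{12}$$
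$$\mathbb E_kS^+\le\Big(1-\frac1{2m}\Big)S+\Big(m-\frac12\Big)\gamma^2G_H.\tag{13}$$
*These relations remain true if the stored Hessians are replaced by any symmetric matrices with $0\preceq H_i\preceq\ell I$. If $\nabla^2F\equiv LI$, then (11) is an equality.*

Random selection turns CIAG into a noisy momentum method, in which the stored Hessian acts as friction. By (11), this friction removes about $m\gamma^2G_H$ from the energy $\Psi$. By (13), the stale Hessians add about the same amount to $S$. Both terms involve the same matrix $H^+$, so one pays for the other however inaccurate $H^+$ is. Relation (12) then supplies a decrease in $D$. Under (A), this makes $\Psi-P/6+2S/3$ a Lyapunov function.

For larger steps the noise term $\nu$ is too large, and we evaluate $F$ along a moving average of the iterates instead. Under (C), matrix concentration replaces Assumption 4. Once convergence is known, the quadratic error bound that underlies [1] gives (7) and (8).

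The function $\Psi$ is the usual energy of the heavy-ball method [11]. Bregman gaps at stored points occur in the analysis of SAGA [8], and the value of an aggregated model is used as a potential in [12]. The step specific to CIAG is the cancellation between (11) and (13).

### 3.2 Linear Convergence Rate of the Randomized CIAG Method

**Any number of components.** Suppose $m\ell=O(L)$. The largest step in (A) gives the asymptotic factor $1-\Omega(1/Q)$ from any initial point. Compared with (2), the step size and the guaranteed rate exponent gain a factor of order at least $m\sqrt{L_H\|\theta^0-\theta^\star\|/\mu}$. By Lemma 1, the bound (6) under (A) also holds, with $\Lambda=m\ell$, for arbitrary approximate Hessians with spectrum in $[0,\ell]$.

**The FG rate with a constant step.** Under (B) or (C), the choice $\gamma=2/(\mu+L)$ gives $\rho^2=1-4Q/(Q+1)^2$. This is the factor that [1] proposes to reach by a heuristic increasing step size. The first term of (8) is the usual FG iteration count, with leading constant one. The other terms depend on $\epsilon$ only through $\log\log(1/\epsilon)$.

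**Scope.** The theorem of [1] covers every order with bounded delays, whereas Theorem 1 needs random selection. Also, the global rate (6) is of IAG type, and is in general slower than the rate of SAG. The next section shows that neither point is an artifact of the proof.

## 4 Worst-case Examples

All examples have $d=1$, $\theta^\star=0$ and $\theta^0=1$, and satisfy Assumptions 1–4.

**Proposition 1.**

*(a) For arbitrarily large $m$, there are an instance and a step size satisfying (A), (B) and (C) for which cyclic CIAG does not converge.*

*(b) Let $Q\ge4$ and $\gamma\le1/Q$. For every $k$ there is an instance with $\mu=1$ and $L=\Lambda=m\ell=Q$ on which Algorithm 1 has $\mathbb EV(k)\ge\exp(-4-16k/(mQ))$.*

*(c) Let $a\in[m]$, $\ell=2$, $L=2a$ and $8/(m\ell)\le\gamma<2/L$. For Algorithm 1, the ratio $\mathbb E[F(\theta^k)-F(\theta^\star)]/\Delta$ is unbounded over $k$ and over instances with these constants and with $\gamma\le2/(\mu+L)$.*

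By (b), a bound of the form (6) that is free of $L_H$ needs $T\ge mQ/16$. By (c), part (i) of Theorem 1 becomes false if the constant $1/24$ in (A) is replaced by $8$.

*Proof of (a).* Let $\sigma$ be smooth and odd, with $0\le\sigma'\le3$ and $\sigma(\theta)=\operatorname{sign}\theta$ for $|\theta|\ge1/2$. For an integer $a$, take $m=18a$, $\gamma=1/(8a)$ and
$$f_i'(\theta)=\theta/m+\mathbf 1_{\{i\le a\}}\,\sigma(\theta)/a.$$
We may take $\mu=1$, $L=4$ and $m\ell=55$, so all three conditions hold for large $a$.

Visit the components in the order $1,\dots,m$. While the first $a$ anchors lie outside $(-1/2,1/2)$, we have $g=\theta+c$, where $c$ is the mean of their signs. The iterate then stays in $[-1,1]$ and moves by at most $2\gamma$ per step.

If a cycle starts in $[3/4,1]$, its first $a$ iterates are at least $1/2$. Hence $c=1$ during the remaining $17a$ steps. These steps multiply $\theta+1\le2$ by at most $e^{-17/8}<1/8$, so the next cycle starts in $[-1,-3/4]$. By symmetry, the oscillation continues forever. ∎

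Parts (b) and (c) use an interpolation. Let $c_-<c<c_+$, let $h\in[c_-,c_+]$, and let $\mathcal X\ni0$ be finite. There is a smooth $f$ with Lipschitz $f''\in[c_-,c_+]$ such that $f'(x)=cx$ and $f''(x)=h$ on $\mathcal X$. To construct it, take a smooth, odd, compactly supported $b$ with $b'(0)=h-c$ and $c+b'\in[c_-,c_+]$. Then set
$$f'(x)=cx+\sum_{y\in\mathcal X}\delta\, b\big((x-y)/\delta\big)$$
with $\delta$ so small that the supports are disjoint. As $\delta\to0$, we have $f(x)-f(0)\to cx^2/2$.

It therefore suffices to study the linear recursion in which $f$ always reports derivative $cx$ and curvature $h$. We take $\mathcal X$ to consist of $0$ and the finitely many points that this recursion can reach in $k$ steps.

*Proof of (b).* Take $f_i=f/m$ with $c_-=1$, $c=2$ and $h=c_+=Q$. The ratios $u_j=\mathbb Eg^j/\mathbb E\theta^j$ satisfy $u_0=2$ and
$$\mathbb E\theta^{j+1}=(1-\gamma u_j)\,\mathbb E\theta^j,\qquad u_{j+1}=\Big(1-\frac1m\Big)\frac{1-\gamma Q}{1-\gamma u_j}\,u_j+\frac2m.$$
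If $u_j\in[0,2]$, then $(1-\gamma Q)/(1-\gamma u_j)\in[0,1-\gamma Q/2]$. By induction, $u_j\in[0,2]$ and
$$u_j\le2(1-\gamma Q/2)^j+\frac4{\gamma mQ}.$$
Thus $\sum_{j<k}\gamma u_j\le1+4k/(mQ)$. Since $\gamma u_j\le1/2$, we get $\mathbb E\theta^k\ge\exp(-2-8k/(mQ))$. Jensen's inequality gives the claim. ∎

*Proof of (c).* Take $f_i=f$ for $i\le a$ and $f_i=0$ otherwise, with $c=1$, $c_+=2$ and $c_-=h$.

First consider the linear recursion with $h=0$. Lemma 1 applies to the components $\theta^2/2$, $i\le a$, with zero stored matrices, and (11) is an equality with $a$ in place of $L$. Here $S=0$, $v^+=g$, $\sum_ir_i^2=2D$ and $e^2\le2aD$. Since $\gamma a\le1$ and $\gamma m\ge4$, subtracting (12) from (11) gives
$$\mathbb E_k(\Psi^+-P^+)\ge\Psi-P+\tfrac12\gamma^2G+D/m.$$
By (10), $\Psi-P=D+\gamma(m-1)v^2/2$ is at most a constant times $G+D$. It is positive initially, so its expectation grows geometrically. It is also at most a constant times $\sum_{j\le k}(\theta^j)^2$. Hence $\mathbb E(\theta^k)^2$ is unbounded in $k$.

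For fixed $k$, this expectation is continuous in $h$. Choosing $h>0$ small, with $\mu=ah$, and then $\delta$ small proves the claim. ∎

## 5 Conclusions

With random selection, CIAG converges globally at a constant step size that depends on neither the initial point nor the Hessian Lipschitz constant. Asymptotically, each incremental step achieves the rate guaranteed for a full gradient step of the same size. The constants in (B) and (C) are large and have not been optimized. We leave open whether random reshuffling, or the accelerated method of [2], admits a similar guarantee.

## 6 Proof of Theorem 1

We keep the notation of Section 3.1. Part (i) follows once we construct an adapted process $\bar\Phi_k$ with
$$F(\theta^k)\le\bar\Phi_k,\qquad\bar\Phi_0\le m\Delta,\qquad\mathbb E_k\bar\Phi_{k+1}\le(1-1/T)\bar\Phi_k.\tag{14}$$

**Global convergence under (A).** Here $\gamma L\le\gamma\Lambda\le1/24$. Put
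$$\Phi=\Psi-\tfrac16P+\tfrac23S=\tfrac56F(\theta)+\tfrac16D+\tfrac12S+\tfrac{\gamma(m-1)}2\|v\|^2.$$
Since $0\preceq H^+\preceq\Lambda I$, we have $G-\mathbb E_k\|v^+\|^2\ge\gamma(2-\gamma\Lambda)G_H$. Combine (11), (12) and (13) with weights $1$, $-\frac16$ and $\frac23$.

- The coefficient of $\gamma^2G_H$ is at most $-\frac{47}{48}(m-1)-\frac1{12}+\frac23(m-\frac12)=\frac14-\frac5{16}(m-1)<0$.
- The coefficient of $\gamma G$ is at most $-\frac{47}{48}+\frac16<-\frac45$.
- The remaining terms are at most $-\frac{D-S}{6m}-\frac S{3m}+\frac R{8m}=-\frac R{24m}$.

Therefore
$$\mathbb E_k\Phi^+\le\Phi-\mathcal D,\qquad\mathcal D=\tfrac45\gamma G+\frac R{24m}.$$
By (10) with $\lambda=\Lambda$,
$$\Phi\le\Big(\frac5{6\mu}+\gamma m\Big)G+\Big(\frac{10\Lambda}{3\mu}+\frac12+\frac{4\gamma\Lambda}m\Big)R.$$
The coefficient of $R$ is at most $4\Lambda/\mu$, so $\Phi\le T\mathcal D$.

Initially $D=S=0$ and $\|v\|^2\le2L\Delta$, which gives $\frac65\Phi_0\le(1+m/20)\Delta\le m\Delta$. Thus $\bar\Phi=\frac65\Phi$ satisfies (14).

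**Global convergence under (B).** In this case and the next we may assume $\gamma>1/(24m\ell)$, since otherwise (A) applies. The following lemma is proved in Section 6.2. It holds for any valid constants $\mu,L$ in Assumptions 2 and 3.

**Lemma 2.** *Suppose $1/(24m\ell)<\gamma\le2/(\mu+L)$ and $\ell\le10^{-4}\mu^2/L$. Then $\eta:=2Q/m<1$. Define*
$$z^0=\theta^0,\qquad z^+=z+\eta(\theta-z),\qquad N=F(\theta)+F(z)+R.$$
*Call a symmetric matrix admissible if its spectrum lies in $[\mu,L]$. There is a function $\Phi$ of $\theta$, $z$ and the anchors, with $\Phi_0\le m\Delta/4$, such that:*

*(a) if $H$ is admissible, then $\max\{F(\theta)/4,\ N/100\}\le\Phi\le mN$;*

*(b) if $H$ and all possible values of $H^+$ are admissible, then $\mathbb E_k\Phi^+\le\big(1-\frac1{2600mQ}\big)\Phi$.*

The inequality in (B) is equivalent to $\ell\le10^{-4}\mu^2/L$, and Assumption 4 makes every $H$ admissible. Hence $\bar\Phi=4\Phi$ satisfies (14). This proves (i).

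**Global convergence under (C).** Apply Lemma 2 with $\mu'=\mu/2$ and $L'=L+\mu/2\le\frac32m\ell$. Its hypotheses hold because $\mu'+L'=\mu+L$ and $\ell L'/\mu'^2\le6\bar Q^2/m\le10^{-4}$. Also $2600mL'/\mu'\le7800m\bar Q\le m^2$.

Set $\hat\Phi=\Phi$ when $H$ is admissible for $(\mu',L')$, and $\hat\Phi=N$ otherwise. Then $N/100\le\hat\Phi\le mN$ always. Call an iteration *safe* if the spectrum of $H$ lies in $[3\mu/4,L+\mu/4]$. Since $\|H^+-H\|\le\ell\le\mu/4$, a safe iteration satisfies
$$\mathbb E_k\hat\Phi^+\le(1-m^{-2})\hat\Phi.$$

At any iteration, (3) and (9) give $\|v\|^2\le8m\ell N$ and $\|g\|^2\le24m\ell N$. The refresh does not increase $D$ or $S$. Apply (3) to the $m\ell$-smooth functions $F$, $\sum_i\phi_i^+$ and $\sum_ih_i^+$. Using $F(z^+)\le F(z)+F(\theta)$ and $\gamma\le1/\mu$, we get
$$N^+\le3N+3m\ell\gamma^2\|g\|^2\le(3+72\bar Q^2)N\le mN.$$
Hence $\hat\Phi^+\le100m^2\hat\Phi\le m^3\hat\Phi$. Let $B_k$ count the unsafe iterations before $k$. Then
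$$\hat\Phi_k\,(1-m^{-2})^{-(k-B_k)}\,m^{-3B_k}$$
is a nonnegative supermartingale, so it is almost surely bounded.

It remains to bound $B_k$. Let $H^j$ be the value of $H$ at the start of iteration $j$. Then
$$H^{j+1}=\big(1-\tfrac1m\big)H^j+\tfrac1m\nabla^2F(\theta^j)+M_j,\qquad\mathbb E_jM_j=0,\qquad\|M_j\|\le2\ell.$$
Unroll this recursion over the $n=m^2$ steps preceding an iteration $k\ge n$. The terms without $M_j$ sum to a matrix with spectrum in
$$[(1-e^{-m})\mu,\ L+e^{-m}m\ell]\subseteq[7\mu/8,\ L+\mu/8].$$
The other terms are martingale differences whose squared norm bounds sum to at most $4m\ell^2$. Condition on the draws before iteration $k-n$, and apply the matrix Azuma inequality with $t=\mu/8$. The conditional probability that $k$ is unsafe is at most
$$2d\exp\big(-m/(2048\bar Q^2)\big)\le2d(md)^{-48}\le m^{-3}.$$
The strong law for bounded martingale differences, applied on each residue class modulo $n$, gives $\limsup B_k/k\le m^{-3}$ almost surely. Consequently, almost surely,
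$$\limsup_{k\to\infty}\tfrac1k\log\hat\Phi_k\le-(1-m^{-3})m^{-2}+3m^{-3}\log m<0.$$

**Proof of (ii).** Put $x^k=\theta^k-\theta^\star$ and $s=\limsup\|x^k\|^{1/k}$. In all three cases $s<1$ almost surely. Under (C) this follows from the last display. Under (A) or (B) it follows because $\bar\Phi_k(1-1/T)^{-k}$ is a nonnegative supermartingale.

Let $X_k$ be the largest distance from an anchor to $\theta^\star$ after the refresh at iteration $k$. In particular, $X_k\ge\|x^k\|$. We have
$$g^k=\sum_i\big(\nabla q_i^+(\theta^\star)-\nabla f_i(\theta^\star)\big)+H^+x^k.$$
By Assumption 1, the sum has norm at most $L_HX_k^2/2$, and $\|H^+-\nabla^2F(\theta^\star)\|\le L_HX_k$. With $A=I-\gamma\nabla^2F(\theta^\star)$, this gives
$$\|x^{k+1}-Ax^k\|\le\tfrac32\gamma L_HX_k^2,\qquad\|A\|\le\rho.\tag{15}$$
By the Borel–Cantelli lemma, almost surely, for all large $k$ every anchor was set at an iteration in $[3k/4,k]$.

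If $s=0$, we are done. Otherwise choose $t\in(s^{3/2},s)$ different from the moduli of the eigenvalues of $A$. Then $\|x^j\|=O(t^{2j/3})$, so $X_k^2=O(t^k)$.

Along an eigenvector of $A$ with eigenvalue $\alpha$, (15) reads $y_{k+1}=\alpha y_k+O(t^k)$. If $|\alpha|<t$, then $y_k=O(t^k)$. If $|\alpha|>t$, then $y_k=c\,\alpha^k+O(t^k)$ for some $c$. Thus $x^k=A^ku+O(t^k)$ for some vector $u$.

Since $t<s$, the largest modulus of an eigenvalue present in $u$ equals $s$. Hence $s\le\rho$. As $A$ is symmetric, $V(k)/s^{2k}$ has a finite positive limit. This proves (ii).

**Proof of (iii).** Put $y_k=\|x^k\|/(4\bar r)$. Then (15) gives
$$y_{k+1}\le\rho y_k+(1-\rho)\big(X_k/(4\bar r)\big)^2.$$
Let $\mathcal P(a)$ be the property that the iterate and all anchors lie within $4\bar ra$ of $\theta^\star$. For $a\le1/4$, the last inequality shows that $\mathcal P(a)$ persists once it holds.

Let $t_0$ be the first iteration at which $\mathcal P(1/4)$ holds. By (14) and the maximal inequality for nonnegative supermartingales,
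$$\mathbb P\Big(\sup_{j\ge k}\|x^j\|>\bar r\Big)\le\frac{2m\Delta}{\mu\bar r^2}\,e^{-k/T}.$$
The probability that some index is missed in iterations $k,\dots,2k-1$ is at most $me^{-k/m}$. Since $T\ge m$,
$$\mathbb P(t_0>2k)\le Ce^{-k/T},\qquad C=m\big(1+72L_H^2\Delta/\mu^3\big).$$
Summing these tails gives $\mathbb Et_0\le2+2T(1+\log C)$.

Set $a_0=1/4$ and $a_{j+1}=\max\{2a_j^2,\epsilon/(4\bar r)\}$, so that $a_J=\epsilon/(4\bar r)$. If $\mathcal P(a_j)$ holds, then $n$ steps later $y\le\rho^na_j+a_j^2$. This is at most $a_{j+1}$ for all
$$n\ge n_j:=\Big\lceil\frac{\log(2a_j/a_{j+1})}{\log(1/\rho)}\Big\rceil.$$
After these $n_j$ steps, $\mathcal P(a_{j+1})$ holds as soon as every index has been drawn again. That takes at most $m(1+\log m)$ steps in expectation. The logarithms telescope, and $\log(1/\rho)\ge\gamma\mu$, so
$$\mathbb E\,k_\epsilon\le\mathbb Et_0+\frac{\log(\bar r/\epsilon)}{\log(1/\rho)}+J\Big(1+\frac1{\gamma\mu}+m(1+\log m)\Big).$$
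This proves (8). ∎

### 6.1 Proof of Lemma 1

We have $r_i=\nabla\phi_i(\theta)-\nabla h_i(\theta)$. The functions $\phi_i$ and $h_i$ are nonnegative and $\ell$-smooth. The sums $\sum_i\phi_i$ and $\sum_ih_i$ are $\lambda$-smooth. Hence (3) gives (9). Since $m\ge2$, it follows that $\nu\le3\gamma\ell R$.

Let $\bar g=\mathbb E_kg=v+e/m$. Then
$$\|\bar g\|^2=G-\frac1m\sum_i\|r_i\|^2+\frac{\|e\|^2}{m^2}\le G.$$
The bounds (10) follow from $\nabla F(\theta)=\bar g+(1-\frac1m)e$, from $v=\bar g-e/m$, and from $F(\theta)\le\|\nabla F(\theta)\|^2/(2\mu)$.

Next, $\nabla F(\theta)=\bar g+(m-1)(\bar g-v)$. Therefore
$$\begin{aligned}\langle\nabla F(\theta),\bar g\rangle&=\frac{m+1}2\|\bar g\|^2-\frac{m-1}2\|v\|^2+\frac{m-1}{2m^2}\|e\|^2\\&=\frac{m+1}2G-\frac{m-1}2\|v\|^2-\frac\nu\gamma.\end{aligned}$$
Substitute this into
$$\mathbb E_kF(\theta^+)\le F(\theta)-\gamma\langle\nabla F(\theta),\bar g\rangle+\tfrac12L\gamma^2G,$$
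which is an equality when $\nabla^2F\equiv LI$. Adding $\frac{\gamma(m-1)}2\mathbb E_k\|v^+\|^2$ to both sides gives (11).

The refresh replaces $q_{i_k}(\theta)$ by $f_{i_k}(\theta)$, so $\mathbb E_kq^+(\theta)=P+(D-S)/m$. Also
$$q^+(\theta^+)=q^+(\theta)-\gamma\|g\|^2+\tfrac{\gamma^2}2\|g\|_{H^+}^2.$$
This proves (12).

Finally, for $B\succeq0$, Young's inequality gives
$$\tfrac12\|a+b\|_B^2\le\frac{2m-1}{2m-2}\cdot\tfrac12\|a\|_B^2+\big(m-\tfrac12\big)\|b\|_B^2.\tag{16}$$
Apply it to each refreshed component with $a=\theta-\theta_i^+$, $b=-\gamma g$ and $B=H_i^+$. Since $\mathbb E_k\sum_ih_i^+(\theta)=(1-1/m)S$, we obtain (13). The only property of the stored matrices that we used is $0\preceq H_i\preceq\ell I$. ∎

### 6.2 Proof of Lemma 2

The hypotheses give $\gamma m\mu>\mu/(24\ell)\ge10^4Q/24$ and $\gamma\mu\le2/(Q+1)$. With $\kappa=2Q/(1-\eta)$, it follows that
$$\gamma m\mu\ge400Q,\qquad m\ge200Q(Q+1),\qquad\eta\le\tfrac1{200},\qquad2Q\le\kappa\le2.1Q.\tag{17}$$
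Put $w=\theta-z$ and
$$U=q(z)-q(\theta)=-\langle v,w\rangle+\tfrac12\|w\|_H^2,\qquad\tilde U=U+\frac{\|v\|^2}\mu,$$
$$Y=\sum_ih_i(z),\qquad\tilde\Psi=\frac{6\kappa}{\gamma m\mu}\Psi.$$
The required function is
$$\Phi=F(z)+\kappa U+\tfrac16Y+\tilde\Psi-\tfrac1{100}P.$$
By (17),
$$\kappa\|v\|^2/\mu\le\tilde\Psi\le F(\theta)+3\kappa\|v\|^2/\mu.\tag{18}$$
Initially $U=Y=0$ and $P=\Delta$. Hence $\Phi_0\le(2+6\kappa Q)\Delta\le15Q^2\Delta\le m\Delta/4$.

**Proof of (a).** Since $H\succeq\mu I$, Young's inequality gives $\tilde U\ge\frac14\|w\|_H^2$. Thus $L\|w\|^2\le2\kappa\tilde U$. Using (3) and $S\le2Y+\|w\|_H^2$, we obtain
$$F(\theta)\le2F(z)+2\kappa\tilde U,\qquad F(z)\le2F(\theta)+2\kappa\tilde U,\qquad S\le2Y+4\tilde U.\tag{19}$$
Let $Z=F(z)+\kappa\tilde U$, so that $F(\theta)\le2Z$ and $S\le2Y+2Z$. By (18),
$$\Phi\ge Z+\tfrac16Y+\tfrac1{100}\big(D-S-F(\theta)\big).$$
It follows that $\Phi\ge Z/2\ge F(\theta)/4$ and that $100\Phi-N\ge91Z+12Y\ge0$.

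For the upper bound, $-P\le R$ and (18) give
$$\Phi\le F(z)+F(\theta)+\kappa U+\tfrac16Y+\frac{3\kappa}\mu\|v\|^2+\frac R{100}.\tag{20}$$
Strong convexity gives $\|w\|^2\le4N/\mu$. Relations (3) and (9) give $\|v\|^2\le8LN$. Therefore
$$U\le\frac{\|v\|^2}{2L}+L\|w\|^2\le8QN,\qquad Y\le2S+L\|w\|^2\le6QN.$$
Substituting into (20) yields $\Phi\le70Q^2N\le mN$.

**Proof of (b).** We bound the expected change of each part of $\Phi$. Let $W=\mathbb E_k\|w\|^2_{H^+}$. Admissibility gives $\|w\|^2_{\nabla^2F(\theta)}\le QW$.

*The term $\tilde\Psi$.* Since $\|I-\gamma H^+\|\le1-\gamma\mu$, we have $G-\mathbb E_k\|v^+\|^2\ge\gamma\mu G$. Using $\gamma L\le2$ and $m-1\ge m/2$ in (11), we get
$$\mathbb E_k\tilde\Psi^+-\tilde\Psi\le-\tfrac32\kappa\gamma G+\frac{18\kappa\ell}{\mu m}R.\tag{21}$$

*The term $F(z)+\kappa U$.* By convexity of $F$ and the identity $Q/(2m)=\eta/4$,
$$\begin{aligned}\mathbb E_k[q^+(z)-q^+(\theta)]&=\big(1-\tfrac1m\big)U+\tfrac1m\Big(-\langle\nabla F(\theta),w\rangle+\tfrac12\|w\|^2_{\nabla^2F(\theta)}\Big)\\&\le\big(1-\tfrac1m\big)U+\tfrac1m\big(F(z)-F(\theta)\big)+\tfrac\eta4W.\end{aligned}$$
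Because $q^+$ is a convex quadratic,
$$q^+(z^+)-q^+(\theta)=(1-\eta)\Big(q^+(z)-q^+(\theta)-\tfrac\eta2\|w\|^2_{H^+}\Big),$$
and $q^+(\theta)-q^+(\theta^+)\le\gamma\|g\|^2$. Put $\xi=1-(1-\eta)(1-1/m)$, which lies in $[2/m,3Q/m]$. Since $\kappa(1-\eta)=2Q$, these relations give
$$\kappa(\mathbb E_kU^+-U)\le-\kappa\xi U+\eta\big(F(z)-F(\theta)\big)-\frac{Q^2}mW+\kappa\gamma G.$$
Convexity gives $F(z^+)-F(z)\le-\eta(F(z)-F(\theta))$, which cancels the second term on the right. By (10), (17) and $m\ell\ge\mu$,
$$-\xi U\le-\frac2m\tilde U+\frac{3Q}{m\mu}\Big(2G+\frac{8LR}{m^2}\Big)\le-\frac2m\tilde U+\frac\gamma4G+\frac\ell{\mu m}R.$$
Hence
$$\mathbb E_k[F(z^+)+\kappa U^+]-F(z)-\kappa U\le-\frac{2\kappa}m\tilde U-\frac{Q^2}mW+\tfrac54\kappa\gamma G+\frac{\kappa\ell}{\mu m}R.\tag{22}$$

*The term $Y$.* The refresh gives $\mathbb E_k\sum_ih_i^+(z)\le(1-\frac1m)Y+\frac Q{2m}W$. Applying (16) with $a=z-\theta_i^+$ and $b=\eta w$, we obtain
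$$\mathbb E_kY^+-Y\le-\frac Y{2m}+\frac{Q+4Q^2}mW\le-\frac Y{2m}+\frac{6Q^2}mW.\tag{23}$$

*The term $P$.* By (12), (19) and $S-D=2S-R$,
$$P-\mathbb E_kP^+\le\gamma G+\frac{4Y+8\tilde U-R}m.\tag{24}$$

Add (21), (22), $\frac16$ of (23) and $\frac1{100}$ of (24). The terms in $W$ cancel. Since $\kappa\ge2$ and $19\kappa\ell/\mu\le0.004$,
$$\mathbb E_k\Phi^+\le\Phi-\mathcal D,\qquad\mathcal D=\frac{\kappa\gamma}5G+\frac1m\Big(\kappa\tilde U+\frac Y{25}+\frac R{200}\Big).$$
Finally, insert $U\le\tilde U$, (19) and (10) with $\lambda=L$ into (20). By (17),
$$\Phi\le\frac{8\kappa}\mu G+3\kappa\tilde U+\tfrac16Y+13QR\le2600\,mQ\,\mathcal D.$$
This proves (b). ∎
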